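# Differential inclusions with free time: a proof by the Legendre transform

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — A short proof is given of the Hamiltonian necessary conditions of Loewen, Clarke and Vinter for differential inclusions with state constraints and free end times. The hypotheses are theirs. The velocity sets are compact and convex, measurable in time and Lipschitz in the state, with integrable bounds that are essentially bounded near the end times. The cost is Lipschitz, and the state constraint is continuous, Lipschitz in the state, and inactive at each free end. The Legendre transform of a smoothed Hamiltonian defines a classical variational problem, and the theorem follows from its Euler equation by one passage to the limit. No fixed-time maximum principle is assumed.

*Key words:* Hamiltonian inclusion, free time, state constraints, essential values, Legendre transform.

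*Classification A.M.S.:* 49K21 (49J52).

RÉSUMÉ. — On donne, sous les hypothèses d'origine, une preuve courte du théorème de Loewen, Clarke et Vinter sur les inclusions différentielles en temps libre. Elle repose sur l'équation d'Euler associée à un hamiltonien régularisé.

## I. INTRODUCTION

Suppose that a cost $l(T,x(T))$ is to be minimized by choosing a time $T$ and a solution of
$$\dot x(t)\in F(t,x(t))\ \text{ a.e. }[0,T],\qquad x(0)=x_0, \tag{1.1}$$
where $F$ has compact convex values. Necessary conditions are expressed through the Hamiltonian
$$H(t,x,p)=\max\{\langle p,v\rangle : v\in F(t,x)\}. \tag{1.2}$$
They provide an adjoint arc $p$ with $(-\dot p,\dot x)\in\partial H(t,x,p)$, where $\partial$ is Clarke's generalized gradient in $(x,p)$ [7]. The freedom to choose $T$ should also determine the final value of $H$. If $F$ is only measurable in $t$, however, the value of $H$ at a single instant carries no information.

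Essential values resolve this difficulty. A number $c$ belongs to $\operatorname*{ess}_{t\to T}\theta(t)$ if the set $\{t:|t-T|<\delta,\ |\theta(t)-c|<\delta\}$ has positive measure for every $\delta>0$. If $\theta$ is measurable and essentially bounded near $T$, its least and greatest essential values are its essential lower and upper limits. Thus
$$\operatorname{co}\operatorname*{ess}_{t\to T}\theta(t)=\Big[\operatorname*{ess\,lim\,inf}_{t\to T}\theta(t),\ \operatorname*{ess\,lim\,sup}_{t\to T}\theta(t)\Big]. \tag{1.3}$$
Free-time conditions in these terms were obtained by Clarke and Vinter [8] without state constraints, and by Loewen, Clarke and Vinter [9] with them. This article gives a new proof of the main theorem of [9].

The argument in [9] studies proximal normals to the epigraph of a value function. Each normal yields an auxiliary problem, to which the fixed-time Hamiltonian inclusion [7], Thm. 3.2.6, is applied. The argument also uses Filippov's approximation theorem, measurable selections, Rockafellar's proximal subgradient formula and a convergence lemma of Vinter and Pappas. This settles a special case, and the general case follows by adding state variables.

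Later work treats state constraints active at free ends [10], nonconvex velocity sets [11], [12], finer notions of essential value [6], Ch. 9, and sweeping processes [5]. Those extensions are not claimed here. The derivations of the theorem of [9] known to me all apply nonsmooth fixed-time necessary conditions to perturbed problems, so a complete account of any of them must also prove those conditions.

The proof below needs no such result. It starts from the identity
$$\max_p\{\langle p,v\rangle-H(t,x,p)-c|p|^2\}=\frac{\operatorname{dist}(v,F(t,x))^2}{4c},\qquad c>0. \tag{1.4}$$
To check it, note that $\langle p,v\rangle-H(t,x,p)\le |p|\operatorname{dist}(v,F(t,x))$. Equality holds for nonnegative multiples of $v-v_0$, where $v_0$ is the projection of $v$ on $F(t,x)$.

By (1.4), adding a small quadratic term to $H$ amounts to penalizing the inclusion. If $H$ is also mollified, its Legendre transform is a Lagrangian that is smooth in $(x,v)$. The Euler equation of this Lagrangian is Hamilton's system. Its right side is, up to a small error, an average of gradients of $H$, so it passes directly to the Hamiltonian inclusion. The free-time conditions come from Fenchel's inequality for the same Lagrangian.

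The closest method is that of Aseev [2], [3]; see also Arutyunov, Aseev and Blagodatskikh [1]. Aseev approximates the inclusion by smooth control systems and removes the constraints by further approximation, arriving at problems covered by Pontryagin's principle. The plan of smoothing and penalizing is the same here, but the Legendre transform makes both the control systems and Pontryagin's principle unnecessary. Quadratic penalization of the dynamics goes back to Balakrishnan [4], and mollification of Lipschitz control data to Warga [13]. From [9] I take the integral penalty for the state constraint, the function $G$ below, the term $\int|x-\bar x|^2$, and the idea of lengthening and shortening the optimal arc of an auxiliary problem. The measures $\nu_\varepsilon$ of Section IV are an instance of the usual Young measure construction.

### Background

Apart from textbook real analysis, including Carathéodory's existence theorem and disintegration of measures, we use two facts about a locally Lipschitz function $\psi$ on Euclidean space. The statements about $\partial\psi$ are in [7], §§2.1–2.4.

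(A) The gradient $\nabla\psi$ exists a.e., commutes with mollification, and belongs to $\partial\psi$ wherever it exists. The multifunction $\partial\psi$ is upper semicontinuous, with nonempty compact convex values. For $\lambda\ge0$ and $\chi$ of class $C^1$, one has $\partial(\lambda\psi+\chi)=\lambda\partial\psi+\nabla\chi$.

(B) If $s$ minimizes $\psi$ locally over a closed set $S$, and $\psi$ is Lipschitz of rank $R$ near $s$, then $0\in\partial\psi(s)+R\,\partial d_S(s)$. Here $d_S$ is the distance to $S$.

We also need a standard closure property.

LEMMA 1.1. — *Let $u_i\to u$ weakly in $L^1(a,b)$. Suppose that $\operatorname{dist}(u_i(t),Q(t))\to0$ a.e., where each $Q(t)$ is closed and convex. Then $u(t)\in Q(t)$ a.e.*

*Proof.* — By Mazur's theorem there are convex combinations $v_j$ of $\{u_i:i\ge j\}$ that converge to $u$ a.e. By convexity,
$$\operatorname{dist}(v_j(t),Q(t))\le\sup_{i\ge j}\operatorname{dist}(u_i(t),Q(t))\to0\quad\text{a.e.}\qquad ////$$

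## II. STATEMENT OF THE MAIN RESULT

An *arc* is an absolutely continuous map $x:[a,b]\to\mathbb R^n$. It is always extended continuously to $\mathbb R$ by constants, and $\|\cdot\|_\infty$ refers to this extension. Fix an arc $\bar x$ on $[\bar a,\bar b]$ and a number $\omega\in(0,(\bar b-\bar a)/2)$. The problem is
$$\begin{aligned}
\text{minimize}\quad & l(a,x(a),b,x(b))\\
\text{subject to}\quad &\dot x(t)\in F(t,x(t))\ \text{ a.e. }[a,b],\qquad (a,x(a),b,x(b))\in S,\\
& g(t,x(t))\le0\quad\text{for all }t\in[a,b]\cap J,\\
&|a-\bar a|<\omega,\quad |b-\bar b|<\omega,\quad\|x-\bar x\|_\infty<\omega .
\end{aligned}\tag{P}$$
Write $B$ for the closed unit ball of $\mathbb R^n$, and put
$$\bar s=(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b)),\qquad
\Omega=\{(t,x):\bar a-\omega<t<\bar b+\omega,\ |x-\bar x(t)|<\omega\}.$$
The hypotheses are those of [9]. In them, $\varphi_F$ and $k_F$ are nonnegative functions in $L^1(\bar a-\omega,\bar b+\omega)$ that are essentially bounded on $(\bar a-\omega,\bar a+\omega)\cup(\bar b-\omega,\bar b+\omega)$.

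(H1) $S$ is closed. The function $l$ is Lipschitz of rank $K_l$ on the set of points whose four components are each at distance less than $\omega$ from those of $\bar s$.

(H2) $J\subseteq\mathbb R$ is closed. The function $g:\Omega\to\mathbb R$ is continuous, and Lipschitz of rank $K_g$ in $x$.

(H3) The values of $F$ on $\Omega$ are nonempty, compact and convex.

(H4) For $(t,x)\in\Omega$, the map $F(\cdot,x)$ is measurable near $t$, and $F(t,x)\subseteq\varphi_F(t)B$.

(H5) For $(t,x),(t,y)\in\Omega$, one has $F(t,y)\subseteq F(t,x)+k_F(t)|y-x|B$.

(H6) $(\bar a,\bar b,\bar x)$ solves (P), and $g(\tau,\bar x(\tau))<0$ at each free end $\tau\in\{\bar a,\bar b\}$. An end is called *fixed* if the corresponding time coordinate is constant on $S$, and *free* otherwise.

The state constraint enters through the set
$$\partial_x^+g(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xg(t_i,x_i),\ (t_i,x_i)\to(t,x),\ g(t_i,x_i)>0\}.$$

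THEOREM 2.1 (Loewen, Clarke, Vinter). — *Under* (H1)–(H6) *there are numbers $\lambda\ge0$, $h$, $k$, and, on $[\bar a,\bar b]$, an arc $p$, a measurable function $\gamma$ and a nonnegative measure $\mu$, with*
$$\lambda+\|p\|_\infty+\mu[\bar a,\bar b]=1,$$
*that have the following properties. Set*
$$q(t)=p(t)+\int_{[\bar a,t)}\gamma\,d\mu,\qquad \bar q=p(\bar b)+\int_{[\bar a,\bar b]}\gamma\,d\mu,\qquad w=(-h,p(\bar a),k,-\bar q).$$
*Then*
$$(-\dot p(t),\dot{\bar x}(t))\in\partial H(t,\bar x(t),q(t))\quad\text{a.e. }[\bar a,\bar b], \tag{2.1}$$
$$w\in\lambda\,\partial l(\bar s)+R\,\partial d_S(\bar s)\quad\text{for every }R\ge\lambda K_l+|w|, \tag{2.2}$$
$$h\in\operatorname{co}\operatorname*{ess}_{t\to\bar a}H(t,\bar x(\bar a),p(\bar a)), \tag{2.3}$$
$$k\in\operatorname{co}\operatorname*{ess}_{t\to\bar b}H(t,\bar x(\bar b),\bar q), \tag{2.4}$$
$$\gamma(t)\in\partial_x^+g(t,\bar x(t))\quad\mu\text{-a.e.}, \tag{2.5}$$
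$$\operatorname{Supp}\mu\subseteq\{t\in[\bar a,\bar b]\cap J:\ \partial_x^+g(t,\bar x(t))\neq\varnothing\}. \tag{2.6}$$

In [9], condition (2.2) is asserted for $R\ge(K_l^2+1)^{1/2}(|w|^2+2\lambda^2)^{1/2}$. By the Cauchy–Schwarz inequality, the range above contains all these values. Taking $g\equiv-1$ forces $\mu=0$ and gives Corollary 2.2 of [9].

## III. A SMOOTH APPROXIMATING PROBLEM

Assume (H1)–(H6), and put $m=1+\varphi_F+k_F$. This function is integrable, and is bounded a.e. by a constant $M$ within distance $\omega$ of $\bar a$ and $\bar b$. By (H4) and (H5),
$$|H(t,x,p)-H(t,x',p')|\le m(t)\big(|p|\,|x-x'|+|p-p'|\big). \tag{3.1}$$
Choose $r\in(0,\omega/2)$ so that, for each free end $\tau$,
$$g(t,x)<0\quad\text{if }|t-\tau|\le r\text{ and }|x-\bar x(t)|\le2r. \tag{3.2}$$
Let $I=[\bar a-r,\bar b+r]$ and $0<\varepsilon<\min\{1,r\}$. The letter $C$ denotes constants independent of $\varepsilon$.

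With $g^+=\max\{g,0\}$ and $d_\varnothing=+\infty$, define the continuous function
$$G(t,x)=g(t,x)-g^+(t,\bar x(t))-\min\{1,d_J(t)\}.$$
It satisfies
$$G\le g,\qquad G(t,\bar x(t))\le-\min\{1,d_J(t)\}\le 0. \tag{3.3}$$

Fix a smooth probability density $\rho$ supported in $B$. For $t\in I$ and $|x-\bar x(t)|<\omega-r$, set
$$\begin{aligned}
H_\varepsilon(t,x,p)&=\iint H(t,x+\varepsilon y,p+\varepsilon z)\rho(y)\rho(z)\,dy\,dz+\tfrac12\varepsilon m(t)|p|^2,\\
L_\varepsilon(t,x,v)&=\max_p\{\langle p,v\rangle-H_\varepsilon(t,x,p)\},\\
f_\varepsilon(t,x)&=|x-\bar x(t)|^2+\varepsilon^{-1/2}\int G^+(t,x+\varepsilon y)\rho(y)\,dy .
\end{aligned}$$
The function $f_\varepsilon$ is continuous, and smooth in $x$. Its last term differs from $\varepsilon^{-1/2}G^+(t,x)$ by at most $K_g\sqrt\varepsilon$. The functions $H_\varepsilon$ and $L_\varepsilon$ are measurable in $t$, the latter because it is a supremum over rational $p$.

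By (3.1), the double integral differs from $H$ by at most $\varepsilon m(|p|+1)\le\varepsilon m(\frac14|p|^2+2)$. Hence
$$\varepsilon m\big(\tfrac14|p|^2-2\big)\le H_\varepsilon-H\le\varepsilon m\big(|p|^2+2\big). \tag{3.4}$$
Also by (3.1),
$$|\nabla_xH_\varepsilon|\le m(|p|+1),\qquad|\nabla_pH_\varepsilon-\varepsilon mp|\le m. \tag{3.5}$$
Writing $d=d(t,x,v)=\operatorname{dist}(v,F(t,x))$, we deduce from (1.4) and (3.4) that
$$\frac{d^2}{4\varepsilon m}-2\varepsilon m\le L_\varepsilon\le\frac{d^2}{\varepsilon m}+2\varepsilon m. \tag{3.6}$$

The function $H_\varepsilon$ is smooth in $(x,p)$, and its Hessian in $p$ is at least $\varepsilon$ times the identity. The maximum defining $L_\varepsilon$ is therefore attained at the unique solution $\pi=\pi(t,x,v)$ of $\nabla_pH_\varepsilon(t,x,\pi)=v$. By the implicit function theorem, $\pi$ and $L_\varepsilon$ are smooth in $(x,v)$. Since (3.5) gives $\varepsilon m|\pi|\le|v|+m$, we have
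$$\nabla_vL_\varepsilon=\pi,\qquad\nabla_xL_\varepsilon=-\nabla_xH_\varepsilon(t,x,\pi),\qquad|\nabla_xL_\varepsilon|+|\nabla_vL_\varepsilon|\le\frac3\varepsilon(|v|+m). \tag{3.7}$$

For an arc $x$ on $[a,b]$, write $e=(a,x(a),b,x(b))$. Problem $\mathrm P(\varepsilon)$ is to minimize
$$\Phi_\varepsilon(a,b,x,s)=l(s)+|s-\bar s|^2+\frac{|e-s|^2}{2\varepsilon}+\int_a^b\big[L_\varepsilon(t,x,\dot x)+f_\varepsilon(t,x)\big]dt$$
over all such arcs and all $s\in S$ with
$$|a-\bar a|\le r,\quad|b-\bar b|\le r,\quad\|x-\bar x\|_\infty\le r,\quad|s-\bar s|\le r. \tag{3.8}$$

LEMMA 3.1. — *Problem $\mathrm P(\varepsilon)$ has a solution $(a_\varepsilon,b_\varepsilon,x_\varepsilon,s_\varepsilon)$. Along some sequence $\varepsilon\downarrow0$, both $e_\varepsilon$ and $s_\varepsilon$ tend to $\bar s$, $x_\varepsilon\to\bar x$ uniformly, and $\dot x_\varepsilon\to\dot{\bar x}$ weakly in $L^1(I)$.*

*Proof.* — By (3.3) and (3.6), $\Phi_\varepsilon(\bar a,\bar b,\bar x,\bar s)\le l(\bar s)+C\sqrt\varepsilon$. By (3.6) again, every admissible quadruple that does at least as well satisfies
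$$l(s)+|s-\bar s|^2+\frac{|e-s|^2}{2\varepsilon}+\int_a^b\Big[|x-\bar x|^2+\frac{d(t,x,\dot x)^2}{4\varepsilon m}+\frac{G^+(t,x)}{\sqrt\varepsilon}\Big]dt\le l(\bar s)+C\sqrt\varepsilon. \tag{3.9}$$
Since $l(s)$ is bounded and $|\dot x|\le d+m$, it follows that $\int_I|\dot x|^2/m\,dt\le C$. So the derivatives are bounded in the Hilbert space $L^2(I,dt/m)$, which embeds continuously in $L^1(I)$. The arcs are equicontinuous, because $|x(t')-x(t)|^2\le C\int_t^{t'}m$ for $t<t'$.

Thus any sequence of such quadruples, with $\varepsilon$ fixed or not, has a subsequence along which $a,b,s$ converge, $x$ converges uniformly, and $\dot x$ converges weakly in $L^1(I)$. The limit satisfies (3.8) and $s\in S$.

Fix $\varepsilon$ and apply this to a minimizing sequence. We have
$$\int_a^bL_\varepsilon(t,x,\dot x)\,dt=\sup_{u\in L^\infty(I)}\int_a^b\big[\langle u,\dot x\rangle-H_\varepsilon(t,x,u)\big]dt.$$
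Indeed, take $u=\pi(t,x,\dot x)$ where $|\pi|\le N$ and $u=0$ elsewhere, and let $N\to\infty$. Each integral on the right is continuous along the subsequence, as are the other terms of $\Phi_\varepsilon$. Hence $\Phi_\varepsilon$ is lower semicontinuous along it, and the limit solves $\mathrm P(\varepsilon)$.

Now let $\varepsilon\downarrow0$ along a sequence for which the solutions converge in the same sense to some $(a,b,x,s)$. We check that $(a,b,x)$ is admissible for (P).

By (3.9), $e=s\in S$. Along a further subsequence $d(t,x_\varepsilon,\dot x_\varepsilon)\to0$ a.e. on $(a,b)$, so (H5) and Lemma 1.1 give $\dot x\in F(t,x)$ a.e. Finally $\int_a^bG^+(t,x)\,dt=0$, so $G(t,x(t))\le0$ throughout $[a,b]$. Let $t\in[a,b]\cap J$. Either $t\in[\bar a,\bar b]$, or $t$ lies within $r$ of an end that has moved and is therefore free. In both cases $g^+(t,\bar x(t))=0$, whence $g(t,x(t))=G(t,x(t))\le0$.

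Optimality of $\bar x$ now gives $l(s)\ge l(\bar s)$, while (3.9) gives
$$l(s)+|s-\bar s|^2+\int_a^b|x-\bar x|^2dt\le l(\bar s).$$
Hence $s=\bar s$ and $x=\bar x$. ////

From now on $\varepsilon$ runs through this sequence, and is small enough that the solution satisfies (3.8) strictly.

LEMMA 3.2. — *There are an arc $P_\varepsilon$ on $[a_\varepsilon,b_\varepsilon]$ and numbers $\alpha_\varepsilon,\beta_\varepsilon$ such that*
$$-\dot P_\varepsilon=\nabla_xH_\varepsilon(t,x_\varepsilon,P_\varepsilon)-\nabla_xf_\varepsilon(t,x_\varepsilon),\qquad\dot x_\varepsilon=\nabla_pH_\varepsilon(t,x_\varepsilon,P_\varepsilon)\quad\text{a.e.}, \tag{3.10}$$
$$(e_\varepsilon-s_\varepsilon)/\varepsilon=(-\alpha_\varepsilon,P_\varepsilon(a_\varepsilon),\beta_\varepsilon,-P_\varepsilon(b_\varepsilon)), \tag{3.11}$$
$$\alpha_\varepsilon+f_\varepsilon(a_\varepsilon,x_\varepsilon(a_\varepsilon))\in\operatorname{co}\operatorname*{ess}_{t\to a_\varepsilon}H_\varepsilon(t,x_\varepsilon(a_\varepsilon),P_\varepsilon(a_\varepsilon)), \tag{3.12}$$
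$$\beta_\varepsilon+f_\varepsilon(b_\varepsilon,x_\varepsilon(b_\varepsilon))\in\operatorname{co}\operatorname*{ess}_{t\to b_\varepsilon}H_\varepsilon(t,x_\varepsilon(b_\varepsilon),P_\varepsilon(b_\varepsilon)). \tag{3.13}$$

*Proof.* — Drop the subscript from the solution, and write $(e-s)/\varepsilon=(-\alpha,\xi,\beta,-\eta)$. Define
$$P(t)=\xi+\int_a^t\big[\nabla_xL_\varepsilon(\tau,x,\dot x)+\nabla_xf_\varepsilon(\tau,x)\big]d\tau .$$
For a Lipschitz arc $u$ on $[a,b]$, the function $\sigma\mapsto\Phi_\varepsilon(a,b,x+\sigma u,s)$ has a local minimum at $0$. The bound in (3.7) permits differentiation under the integral sign. After an integration by parts we obtain
$$\langle P(b)-\eta,u(b)\rangle+\int_a^b\langle\pi(t,x,\dot x)-P,\dot u\rangle\,dt=0.$$
Since $u(b)$ and $\dot u\in L^\infty$ can be chosen independently, $P(b)=\eta$ and $P=\pi(t,x,\dot x)$ a.e. This proves (3.10) and (3.11).

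We next vary $b$. In place of the constant extension, continue $x$ a little beyond $b$ as a Carathéodory solution of $\dot x=\nabla_pH_\varepsilon(t,x,\eta)$. Since $m\le M$ near $b$, (3.5) and (3.10) show that the resulting arc is Lipschitz near $b$. By the definition of $L_\varepsilon$,
$$L_\varepsilon(t,x,\dot x)\ge\langle\eta,\dot x\rangle-H_\varepsilon(t,x,\eta),\qquad\text{with equality for a.e. }t>b.$$
For small $\sigma$ of either sign, the restriction of this arc to $[a,b+\sigma]$ is admissible with the same $s$. Comparing costs gives
$$\begin{aligned}
0&\le\beta\sigma-\langle\eta,x(b+\sigma)-x(b)\rangle+\int_b^{b+\sigma}(L_\varepsilon+f_\varepsilon)\,dt+O(\sigma^2)\\
&\le\int_b^{b+\sigma}\big[\beta+f_\varepsilon(b,x(b))-H_\varepsilon(t,x(b),\eta)\big]dt+o(|\sigma|).
\end{aligned}$$
In the last line we also used the continuity of $f_\varepsilon$ and the bound (3.5) on $\nabla_xH_\varepsilon$.

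Divide by $\sigma$. Letting $\sigma\downarrow0$ shows that $\beta+f_\varepsilon(b,x(b))$ is at least the essential lower limit of $H_\varepsilon(\cdot,x(b),\eta)$ at $b$. Letting $\sigma\uparrow0$ shows that it is at most the essential upper limit. By (1.3), this is (3.13).

At the other end, continue $x$ to the left by $\dot x=\nabla_pH_\varepsilon(t,x,\xi)$ and restrict to $[a+\sigma,b]$. The same comparison gives
$$0\le\int_a^{a+\sigma}\big[H_\varepsilon(t,x(a),\xi)-\alpha-f_\varepsilon(a,x(a))\big]dt+o(|\sigma|),$$
and (3.12) follows. ////

## IV. PROOF OF THEOREM 2.1

It remains to scale the conditions of Lemma 3.2 and let $\varepsilon\downarrow0$. Subsequences are taken without relabelling.

### The multipliers

Let $E_\varepsilon$ be the Borel set of pairs $(t,y)\in[a_\varepsilon,b_\varepsilon]\times B$ such that, at the point $(t,x_\varepsilon(t)+\varepsilon y)$, one has $G>0$ and $\nabla_xg$ exists. Denote this gradient by $\zeta_\varepsilon(t,y)$. For each $t$, the gradient $\nabla_xG^+$ equals $\nabla_xg$ a.e. where $G>0$. It vanishes a.e. elsewhere, since $G^+$ attains its minimum there. Therefore
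$$\nabla_xf_\varepsilon(t,x_\varepsilon(t))=2(x_\varepsilon(t)-\bar x(t))+\varepsilon^{-1/2}\int 1_{E_\varepsilon}(t,y)\,\zeta_\varepsilon(t,y)\rho(y)\,dy. \tag{4.1}$$

Let $\nu_\varepsilon$ be the image of the measure $\lambda_\varepsilon\varepsilon^{-1/2}\rho(y)\,dy\,dt$ on $E_\varepsilon$ under the map $(t,y)\mapsto(t,\zeta_\varepsilon(t,y))$. It is a measure on the compact set $I\times K_gB$. The factor $\lambda_\varepsilon\in(0,1]$ is chosen so that
$$\lambda_\varepsilon+\lambda_\varepsilon|P_\varepsilon(a_\varepsilon)|+\|\nu_\varepsilon\|=1, \tag{4.2}$$
where $\|\nu_\varepsilon\|$ is the total mass. Multiplying by $\varepsilon/\lambda_\varepsilon$ and using (3.11), we find
$$\varepsilon/\lambda_\varepsilon\le\varepsilon+|e_\varepsilon-s_\varepsilon|+\sqrt\varepsilon\,|I|\to0. \tag{4.3}$$

On $[a_\varepsilon,b_\varepsilon]$ define the arcs
$$q_\varepsilon=\lambda_\varepsilon P_\varepsilon,\qquad p_\varepsilon(t)=q_\varepsilon(t)-\int_{\{\tau<t\}}\zeta\,d\nu_\varepsilon(\tau,\zeta).$$
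Since $H$ is positively homogeneous in $p$, its gradient in $(x,p)$ satisfies $\nabla H(t,x,cp)=(c\nabla_xH,\nabla_pH)(t,x,p)$ for $c>0$. Hence (3.10) and (4.1) become
$$\begin{aligned}
(-\dot p_\varepsilon,\dot x_\varepsilon)={}&\iint\nabla H(t,x_\varepsilon+\varepsilon y,\,q_\varepsilon+\lambda_\varepsilon\varepsilon z)\rho(y)\rho(z)\,dy\,dz\\
&+\Big(-2\lambda_\varepsilon(x_\varepsilon-\bar x),\ \frac{\varepsilon}{\lambda_\varepsilon}\,m\,q_\varepsilon\Big).
\end{aligned}\tag{4.4}$$
In particular $|\dot p_\varepsilon|\le m(|q_\varepsilon|+1)+2r$. By (4.2), $|p_\varepsilon(a_\varepsilon)|\le1$ and $|q_\varepsilon-p_\varepsilon|\le K_g$. Gronwall's inequality gives $|p_\varepsilon|+|q_\varepsilon|\le C$, and so $|\dot p_\varepsilon|\le Cm$.

The compactness argument of Lemma 3.1 thus applies to $p_\varepsilon$. We may assume that $p_\varepsilon\to p$ uniformly, $\dot p_\varepsilon\to\dot p$ weakly in $L^1(I)$, $\lambda_\varepsilon\to\lambda$, and $\nu_\varepsilon\to\nu$ weak\*.

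Let $\mu$ be the marginal of $\nu$ in $t$. Disintegrate $\nu(dt,d\zeta)=\mu(dt)\,\nu^t(d\zeta)$, where the $\nu^t$ are probability measures, and set
$$\gamma(t)=\int\zeta\,\nu^t(d\zeta).$$
In the limit, (4.2) reads
$$\lambda+|p(\bar a)|+\|\mu\|=1. \tag{4.5}$$

### The state constraint

Let $(t,\zeta)\in\operatorname{Supp}\nu$. Each open neighbourhood of this point has positive $\nu_\varepsilon$-measure for small $\varepsilon$. So, along a subsequence, there are $(t_\varepsilon,y_\varepsilon)\in E_\varepsilon$ with $(t_\varepsilon,\zeta_\varepsilon(t_\varepsilon,y_\varepsilon))\to(t,\zeta)$. In particular $t\in[\bar a,\bar b]$.

The points $(t_\varepsilon,x_\varepsilon(t_\varepsilon)+\varepsilon y_\varepsilon)$ tend to $(t,\bar x(t))$, and $g\ge G>0$ at each of them. Hence $\zeta\in\partial_x^+g(t,\bar x(t))$ by definition. Moreover $G(t,\bar x(t))\ge0$, so $t\in J$ by (3.3).

Since $\operatorname{Supp}\mu$ is the projection of the compact set $\operatorname{Supp}\nu$, this proves (2.6). For $\mu$-a.e. $t$, the measure $\nu^t$ is carried by the section of $\operatorname{Supp}\nu$ at $t$, which is a compact subset of the convex set $\partial_x^+g(t,\bar x(t))$. Its mean $\gamma(t)$ therefore satisfies (2.5).

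### The Hamiltonian inclusion

Define $q$ and $\bar q$ as in the theorem. Weak\* convergence of $\nu_\varepsilon$ gives $q_\varepsilon(t)\to q(t)$ at every $t\in(\bar a,\bar b)$ with $\mu\{t\}=0$, and hence a.e. At the ends,
$$q_\varepsilon(a_\varepsilon)=p_\varepsilon(a_\varepsilon)\to p(\bar a),\qquad q_\varepsilon(b_\varepsilon)=p_\varepsilon(b_\varepsilon)+\int\zeta\,d\nu_\varepsilon\to\bar q. \tag{4.6}$$

For a.e. $t\in(\bar a,\bar b)$, the last term of (4.4) tends to $0$ by (4.3). The double integral is an average of gradients of $H(t,\cdot,\cdot)$ over sets that shrink to $(\bar x(t),q(t))$. By the upper semicontinuity and convexity in (A),
$$\operatorname{dist}\big((-\dot p_\varepsilon(t),\dot x_\varepsilon(t)),\ \partial H(t,\bar x(t),q(t))\big)\to0.$$
Lemma 1.1 gives (2.1).

### The end times

Suppose that $\bar b$ is free, and put $k_\varepsilon=\lambda_\varepsilon\beta_\varepsilon$. By (3.2) and (3.3),
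$$f_\varepsilon(b_\varepsilon,x_\varepsilon(b_\varepsilon))=|x_\varepsilon(b_\varepsilon)-\bar x(b_\varepsilon)|^2\to0.$$
Let $\theta(t)=H(t,\bar x(\bar b),\bar q)$. For small $\varepsilon$ and a.e. $t$ in a fixed neighbourhood of $\bar b$, (3.1) and (3.4) give
$$\begin{aligned}
&\big|\lambda_\varepsilon H_\varepsilon(t,x_\varepsilon(b_\varepsilon),P_\varepsilon(b_\varepsilon))-\theta(t)\big|\\
&\qquad\le M\Big(\frac\varepsilon{\lambda_\varepsilon}|q_\varepsilon(b_\varepsilon)|^2+2\varepsilon+|\bar q|\,|x_\varepsilon(b_\varepsilon)-\bar x(\bar b)|+|q_\varepsilon(b_\varepsilon)-\bar q|\Big).
\end{aligned}$$
The right side tends to $0$ by (4.3) and (4.6). Any small open interval $U$ about $\bar b$ eventually contains $b_\varepsilon$, so (3.13) yields
$$\operatorname*{ess\,inf}_U\theta-o(1)\le k_\varepsilon\le\operatorname*{ess\,sup}_U\theta+o(1).$$
Thus $k_\varepsilon$ is bounded, and we may assume $k_\varepsilon\to k$. Shrinking $U$ gives (2.4).

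If $\bar b$ is fixed, choose any $k$ in the nonempty interval in (2.4), and put $k_\varepsilon=k$.

In the same way, using (3.12), we obtain numbers $h_\varepsilon\to h$, where $h$ satisfies (2.3) and $h_\varepsilon=\lambda_\varepsilon\alpha_\varepsilon$ if $\bar a$ is free.

### Transversality

The vectors $w_\varepsilon=(-h_\varepsilon,q_\varepsilon(a_\varepsilon),k_\varepsilon,-q_\varepsilon(b_\varepsilon))$ tend to $w$. By (3.11), $w_\varepsilon$ differs from $\lambda_\varepsilon(e_\varepsilon-s_\varepsilon)/\varepsilon$ only in coordinates that are constant on $S$. Vary $s$ alone in $\mathrm P(\varepsilon)$, and expand $|e_\varepsilon-s|^2$ about $s_\varepsilon$. This shows that $s_\varepsilon$ is a local minimizer over $S$ of
$$s\mapsto\lambda_\varepsilon\Big(l(s)+|s-\bar s|^2+\frac{|s-s_\varepsilon|^2}{2\varepsilon}\Big)-\langle w_\varepsilon,s\rangle .$$
Let $R>\lambda K_l+|w|$. For small $\varepsilon$ we have $R>\lambda_\varepsilon K_l+2|s_\varepsilon-\bar s|+|w_\varepsilon|$, so this function is Lipschitz of rank $R$ on some neighbourhood of $s_\varepsilon$. By (A) and (B),
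$$w_\varepsilon-2\lambda_\varepsilon(s_\varepsilon-\bar s)\in\lambda_\varepsilon\,\partial l(s_\varepsilon)+R\,\partial d_S(s_\varepsilon).$$
Letting $\varepsilon\downarrow0$ gives (2.2) for this $R$. The case $R=\lambda K_l+|w|$ follows by compactness of the generalized gradients.

Finally, $\lambda+\|p\|_\infty+\mu[\bar a,\bar b]\ge1$ by (4.5). Dividing $\lambda,h,k,p,\mu$ by this number preserves (2.1)–(2.6) and gives the stated normalization. ////
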